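# The signal strength needed for forward regression screening under well-conditioned Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the smallest nonzero coefficient must be for forward regression to find all $s$ relevant predictors among $p$. Predictors and errors are Gaussian, and the eigenvalues of the predictor covariance matrix are bounded away from zero and infinity. When $n\ge Cs\ln(es)\ln p$ and $p\ge n^C$, the worst-case threshold for $n\beta_{\min}^2/\sigma^2$ is of order $\ln p+\min(s,\sqrt n)$. This is exact up to constants for $s\le\sqrt n/\ln^3n$, and up to powers of $\ln n$ otherwise. Above the threshold, all relevant predictors are found in $O(s)$ steps. Below it, there is a nearly orthogonal design on which a given predictor is, with probability tending to one, absent from the first $n-1$ steps, whatever its coefficient in an interval around zero. Forward regression can therefore need polynomially stronger signals than best subset selection, and polynomially weaker signals than earlier guarantees ask for. The results extend to varying coefficient partially linear models with Lipschitz nuisance functions, profiled by local projection.

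*Key words:* Forward regression; variable screening; screening consistency; minimum signal strength; selection bias; varying coefficient partially linear model

*AMS subject classifications:* primary 62J05; secondary 62G08

## 1. Introduction

Variable screening reduces a very large set of predictors to a short list that should contain every relevant one; see Fan and Lv [6]. Forward regression (FR) is a standard way to produce such a list. Unlike marginal screening, it can find predictors that are marginally uncorrelated with the response.

Wang [16] proved that FR is screening consistent for Gaussian predictors whose covariance matrix has bounded eigenvalues. Liang et al. [12] extended the result to partially linear models. Li et al. [11] treated the varying coefficient partially linear model

$$Y=\boldsymbol X^\top\boldsymbol\alpha(U)+\boldsymbol Z^\top\boldsymbol\beta+\varepsilon, \tag{1.1}$$

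by running FR after profiling out $\boldsymbol\alpha$. Suppose that $\ln p\asymp n^\xi$, that there are $s\asymp n^{\xi_0}$ nonzero coefficients, and that the smallest has size $\beta_{\min}\asymp n^{-\xi_{\min}}$. The theorems of [11, 16] require

$$\xi+6\xi_0+12\xi_{\min}<1. \tag{1.2}$$

Related guarantees are given by Cheng et al. [5]. The rates of Kozbur [10] for FR, and of Zhang [19] for orthogonal matching pursuit (OMP), imply that $n\beta_{\min}^2/\sigma^2\gtrsim s\ln p$ is enough. To our knowledge, this is the best available guarantee under eigenvalue conditions alone. By contrast, the order $\ln p$ suffices for best subset selection (Wainwright [15], Gao and Aragam [8]) and for forward–backward selection (Zhang [18]). It also suffices for OMP under an irrepresentable condition, which prevents false selections altogether (Zhang [17]).

Negative results for greedy selection concern exact recovery under coherence conditions (Amiraz et al. [1]), the first false selection (Su [13]), or Hamming errors for signals of order $\sqrt{\ln p/n}$ (Ke and Wang [9]). They leave open the question that matters for screening. If false selections are tolerated and the path may be run to its end, does FR find every signal that best subset selection finds?

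We show that it does not, and we determine the loss. For Gaussian designs, the exact replacement for (1.2), apart from the case of equality, is

$$2\xi_{\min}+\max\{\xi,\min(\xi_0,1/2)\}<1. \tag{1.3}$$

The obstruction is selection bias. Irrelevant predictors are chosen partly for their agreement with the noise, and together they can cancel the evidence for a relevant predictor. We build a design on which the path responds to this evidence and drives it to the noise level, so the hidden coefficient needs no tuning.

The cap $1/2$ in (1.3) has a different source. Relevant predictors that have not yet been selected conceal the noise from the algorithm, so early steps create little bias. As a result, signals of order $\sigma\{n^{-1/4}(\ln n)^{3/4}+\sqrt{\ln p/n}\}$ are found for every $s$ with $n\ge Cs\ln(es)\ln p$.

Section 2 describes the procedures and Section 3 states the results. Section 4 gives the design used for the lower bound. The proofs are in the Appendix.

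## 2. Forward regression and its profile version

When $\boldsymbol\alpha$ is known, (1.1) reduces to the linear model

$$y=\mathbf Z\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \mathbf Z=(z_1,\dots,z_p)\in\mathbb R^{n\times p}. \tag{2.1}$$

Let $\mathcal T=\{j:\beta_j\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$. For a set $A$ of indices, $Q_A$ is the projection onto the orthogonal complement of the columns of $\mathbf Z_A$.

FR starts from $A_0=\emptyset$ and sets $A_{k+1}=A_k\cup\{a_{k+1}\}$, where

$$a_{k+1}=\arg\max_{j\notin A_k}\frac{|z_j^\top r_k|}{\|Q_{A_k}z_j\|},\qquad r_k=Q_{A_k}y. \tag{2.2}$$

This choice minimizes the next residual sum of squares. Ties go to the smallest index. We follow the path for at most $n-1$ steps, since every candidate gives a perfect fit at step $n$. OMP omits the denominator in (2.2). The extended BIC used in [11] is

$$\mathrm{EBIC}(k)=\ln(\|r_k\|^2/n)+k(\ln n+2\zeta\ln p)/n.$$

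When $\boldsymbol\alpha$ is unknown and $\boldsymbol X\in\mathbb R^q$, sort the observations by $U$ and split them into $\lfloor n/(2q)\rfloor$ consecutive groups of sizes between $2q$ and $4q$. In each group, project out a $q$-dimensional subspace that contains the columns of the $\boldsymbol X$ design and depends only on that design. This leaves

$$n'=n-q\lfloor n/(2q)\rfloor\ge n/2$$

dimensions. Profile forward regression (PFR) means FR applied to the projected data. The projection takes the place of the local linear smoother of [11], which we do not analyze.

## 3. Theoretical properties

We use the following conditions.

(C1) In (2.1), the rows of $\mathbf Z$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\mathbf Z$, with $\sigma>0$.

(C2) The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a fixed $\kappa>1$.

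(C3) The observations from (1.1) are independent and identically distributed, with $q$ and $\sigma>0$ fixed, and $\boldsymbol Z=\boldsymbol\mu(U)^\top\boldsymbol X+\boldsymbol Z^*$. Here $\boldsymbol Z^*\sim\mathcal N(0,\Sigma)$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $(U,\boldsymbol X)$ are independent. The variable $U\in[0,1]$ has a density bounded away from zero, and $\mathrm E(\|\boldsymbol X\|^2\mid U)$ is bounded. The function $\boldsymbol\alpha$ and the columns of $\boldsymbol\mu$ are Lipschitz with a common constant. These bounds do not depend on $n$.

THEOREM 3.1. *Assume* (C1) *and* (C2), *with $p\ge2$ and $s=|\mathcal T|\ge1$. There are constants $K$ and $C_0$, depending only on $\kappa$, such that if*

$$n\ge C_0\,s\ln(es)\ln p,\qquad \frac{n\beta_{\min}^2}{\sigma^2}\ge C_0\Big[\ln p+\min\{s,\sqrt n\,(\ln n)^{3/2}\}\Big], \tag{3.1}$$

*then FR and OMP both satisfy*

$$\Pr(\mathcal T\subset A_{Ks})\ge1-C_0/p.$$

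*If also $p\ge n$, and $C_0$ is allowed to depend on $\zeta$, then with the same probability the EBIC decreases strictly until $\mathcal T$ is covered. Hence any minimizer of the EBIC over a range containing $\{1,\dots,Ks\}$ gives a model containing $\mathcal T$.*

No upper bound on $\|\boldsymbol\beta\|$ is needed. The next theorem gives the converse.

THEOREM 3.2. *For every $\kappa>1$ there are constants $c,C>0$ and a sequence $\epsilon_n\to0$ with the following property. Let $s\ge1$ and $C\ln n\le\ln p\le n$, and put*

$$b_0^2=\frac cn\Big[\ln p+\min\{s,\sqrt n/\ln^3n\}\Big].$$

*There exist a matrix $\Sigma$ satisfying* (C2) *and coefficients $\beta_2,\dots,\beta_p$ such that:*

(i) *at most $s-1$ of these coefficients are nonzero, each nonzero one is at least $\sigma b_0$, and $\sum_{j\ge2}\beta_j^2\le\sigma^2$;*

(ii) *under* (C1), *FR satisfies*

$$\sup_{|\beta_1|\le\sigma b_0}\Pr(1\in A_{n-1})\le\epsilon_n.$$

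REMARK 1. Taking $\beta_1=\sigma b_0$ gives a model with $\beta_{\min}=\sigma b_0$ on which no stopping rule is screening consistent. The condition number may be arbitrarily close to one. The signal conditions in the two theorems agree up to constants when $s\le\sqrt n/\ln^3n$. For larger $s$ they differ by a factor of order at most $(\ln n)^{9/2}$. We do not close this gap, nor do we claim that the factor $\ln(es)$ in (3.1) is needed.

COROLLARY 3.3. *Fix $\xi\in(0,1)$ and $\xi_0,\xi_{\min}>0$, and let $p=\lceil\exp(n^\xi)\rceil$. Consider all models satisfying* (C1) *and* (C2) *with*

$$1\le|\mathcal T|\le n^{\xi_0},\qquad \beta_{\min}\ge\sigma n^{-\xi_{\min}},\qquad \|\boldsymbol\beta\|\le2\sigma.$$

*If* (1.3) *holds, FR satisfies $\inf\Pr(\mathcal T\subset A_{K|\mathcal T|})\to1$, where the infimum is over these models. If the left side of* (1.3) *exceeds one, then $\inf\Pr(\mathcal T\subset A_{n-1})\to0$. When $\xi+\xi_0<1$, both conclusions also hold without the bound on $\|\boldsymbol\beta\|$.*

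REMARK 2. Let $\ln p=n^{0.1}$. If $s=n^{0.4}$, the threshold for $\beta_{\min}/\sigma$ is $n^{-0.3}$ for FR, while best subset selection succeeds at the order $n^{-0.45}$. If $s=n^{0.8}$, the threshold for FR is $n^{-0.25}$ up to logarithms, while the earlier condition $n\beta_{\min}^2/\sigma^2\gtrsim s\ln p$ asks for $n^{-0.05}$.

THEOREM 3.4. *Assume* (C2) *and* (C3).

(i) *If $p\to\infty$ and* (3.1) *holds with a sufficiently large $C_0$, then PFR covers $\mathcal T$ within $Ks$ steps with probability tending to one.*

(ii) *Let $\boldsymbol\mu\equiv0$, and take $p$, $\Sigma$, $b_0$ and $\beta_2,\dots,\beta_p$ as in Theorem 3.2 for sample size $n'$. The probability that PFR selects predictor 1 within $n'-1$ steps tends to zero, uniformly over $|\beta_1|\le\sigma b_0$.*

## 4. A design with a blind spot

Berk et al. [4] showed that an analyst who chooses adjusting variables after seeing the noise can move a $t$-statistic by the order of the square root of their number. The design below makes FR do this by itself, in whichever direction hides the target predictor $Z_1$.

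Take $\sigma=1$, and suppose that

$$C\ln n\le\ln p\le s\le\sqrt n/\ln^3n. \tag{4.1}$$

Fix a small $\eta>0$, then a large $C_*$, and then a large $C$. Put $M=\lceil\eta^{-4}\rceil$ and $m_*=\lceil C_*\ln n\rceil$. Let $L$ be the largest integer with $25M2^Lm_*\le s$, so that $1\le L\le\ln n$. Set $\theta=\sqrt{s/n}\,(\ln n)^{3/2}$. For $l=1,\dots,L$, set

$$m_l=l^22^{L-l}m_*,\qquad \eta_l=\frac\eta l,\qquad \rho_l=\frac{\eta}{L+1-l},\qquad \tau_l=\frac{\eta(2L-l)}{4L}.$$

We first build $L$ independent stages of centered Gaussian variables, all independent of $Z_1\sim\mathcal N(0,1)$.

**The chain.** Stage $l$ contains $\boldsymbol D=(D_0,\dots,D_{N+1})^\top$, where $N=2Mm_l$. Its covariance matrix $T$ has diagonal entries $1$, entries $-\eta$ between neighbours, and zeros elsewhere. Its coefficient vector is

$$\theta\,T^{-1}(1+\tau_l,1,\dots,1,1+\tau_l)^\top. \tag{4.2}$$

This vector is unchanged by reversing the chain. By the Neumann series, its entries lie in $[\theta,2\theta]$.

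**The decoys.** Split $D_1,\dots,D_N$ into $m_l$ consecutive blocks of length $2M$. For block $i$, let

$$W_i=\frac{1+6\eta}{M}\Big(\sum_{\text{right half}}D_j-\sum_{\text{left half}}D_j\Big),\qquad E_i^\pm=\sqrt{\frac{1+6\eta}2}\,G_i\pm\sqrt{\frac{1-6\eta}2}\,H_i,$$

where $G_i$ and $H_i$ are new independent standard normal variables. The block has two decoys $W_i+E_i^\pm$, both with coefficient zero.

**The coupling.** Denote the chain variables and decoys by $Z_j^\circ$. The observed predictors are $Z_j=Z_j^\circ+\gamma_jZ_1$. In stage $l$, the loading $\gamma_j$ equals $\rho_l$ for $D_0$, $-\rho_l$ for $D_{N+1}$, $\eta_l/\sqrt{m_l}$ for each decoy, and zero otherwise.

These predictors and $Z_1$ form the *core*. All remaining predictors are independent standard normal variables with coefficient zero.

Since $\sum_lm_l\le6\cdot2^Lm_*$, there are at most $s-1$ chain variables and at most $2s$ core variables. We also have

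$$\|\gamma\|\le3\eta,\qquad \|\Sigma-I\|=O(\eta),\qquad \sum_{j\ge2}\beta_j^2\le4s\theta^2\le4/\ln^3n.$$

The loadings at the two ends of a chain cancel in the response. Hence $Y=\beta_1Z_1+Y^\circ$, where $Y^\circ$ is a linear combination of the $Z_j^\circ$ and $\varepsilon$.

The mechanism is as follows. FR runs through each chain from one end to the other, and the sign of the current evidence for $Z_1$ decides at which end it starts. On the way it takes one decoy from each block, the one favoured by the noise. The direction of travel fixes the sign of the resulting bias, which opposes the evidence. The stages thus apply geometrically decreasing corrections that bring the evidence down to the noise level.

## 5. Appendix

We take $\sigma=1$ throughout. Subvectors are padded with zeros when convenient. We use two standard facts; see Vershynin [14].

(F1) If $\widehat\Gamma$ is the sample second moment matrix of $n$ independent $\mathcal N(0,\Gamma)$ vectors in $\mathbb R^m$, and $m+t\le n$, then $\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|\sqrt{(m+t)/n}$ with probability at least $1-2e^{-t}$.

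(F2) Let $W$ be a centered Gaussian linear form whose increments on a finite set $\mathcal V\ni0$ have standard deviation at most their Euclidean length. Let $N(\mathcal V,\delta)$ be the covering number. By Dudley's inequality and Gaussian concentration, with probability at least $1-2e^{-t}$,

$$\sup_{\mathcal V}|W|\le C\int_0^\infty\sqrt{\ln N(\mathcal V,\delta)}\,d\delta+C\sqrt t\,\sup_{x\in\mathcal V}\|x\|.$$

### 5.1. Some lemmas

The first lemma bounds the complexity of the regressions of one variable on all small sets of other variables. The bound does not involve the dimension. Under restricted isometry alone, the related bounds of Bachoc et al. [2] contain a factor $\ln(p/m)$.

LEMMA 5.1. *Let $\Gamma$ have eigenvalues in $[\kappa^{-1},\kappa]$, let $\|u\|=1$, and put $\mathcal V=\{\Gamma_{DD}^{-1}(\Gamma u)_D:|D|\le m\}$. Then $\mathcal V$ lies in the ball of radius $\kappa^2$, and*

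$$\ln N(\mathcal V,2\kappa^2\delta)\le Cm\ln^2(e/\delta),\qquad 0<\delta<1,$$

*where $C$ depends only on $\kappa$. In particular, the integral in* (F2) *is at most $C\sqrt m$.*

*Proof.* Let $f(x)=x+\Gamma(u-x)/\kappa$. This map is a contraction with factor $1-\kappa^{-2}$, and it preserves the ball of radius $\kappa^2$. The vector $x_D=\Gamma_{DD}^{-1}(\Gamma u)_D$ is the fixed point of $x\mapsto f(x)_D$.

Starting from $x_0=0$, define

$$x_{t+1}=f(x_t)_{D\cap I_t},\qquad I_t=\{i:|f(x_t)_i|>\delta/\sqrt m\}.$$

Restricting to $I_t$ causes an error of at most $\delta$ at each step. Hence $\|x_t-x_D\|\le2\kappa^2\delta$ for $t=\lceil\kappa^2\ln(1/\delta)\rceil$.

Given $x_t$, the set $I_t$ is determined and has at most $\kappa^4m/\delta^2$ elements. So $x_{t+1}$ has at most $(e\kappa^4/\delta^2)^m$ possible values as $D$ varies. Multiplying these counts proves the lemma. □

Lemmas 5.2–5.4 are stated under the assumptions of Theorem 3.1. Write $b=\beta_{\min}$, $\widehat\Sigma=\mathbf Z^\top\mathbf Z/n$, and

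$$R_k=\mathcal T\setminus A_k,\qquad F_k=\|\boldsymbol\beta_{R_k}\|^2,\qquad \Omega_k=\|r_k\|^2-\|r_{k+1}\|^2.$$

We choose a small constant $\vartheta$, then a large integer $K$, and finally $C_0$. Constants $c,C$ depend only on $\kappa$, while $C_K$ may also depend on $K$.

Let $\mathcal E_0$ be the event that $\|\boldsymbol\varepsilon\|^2\le2n$ and that every principal submatrix of $\widehat\Sigma$ of order at most $4Ks$ has eigenvalues in $[1/(2\kappa),2\kappa]$. Schur complements of these submatrices obey the same bounds. By (F1) and a union bound, $\Pr(\mathcal E_0)\ge1-C/p$.

We use only two properties of the algorithm. Both are immediate for FR and OMP.

(P1) If the first $k$ selections avoid a set $R$, they are also the first $k$ selections when the columns in $R$ are deleted. The run without these columns is a function of $(y,\mathbf Z_{R^c})$.

(P2) On $\mathcal E_0$, for $k\le Ks$,

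$$|z_{a_{k+1}}^\top r_k|\ge(3\kappa)^{-1}\max_j|z_j^\top r_k|-C_K\sqrt{n(1+F_k)}.$$

The last term in (P2) is needed only for PFR. If $R_k\ne\emptyset$, then $F_k\ge|R_k|b^2$, and (3.1) gives

$$\frac{nF_k}{|R_k|(1+F_k)}\ge\frac12\min(nb^2,n/s)\ge\frac{C_0}2\ln p. \tag{5.1}$$

Call $k$ *good* if $k\le Ks$, $R_k\ne\emptyset$, and

$$\|\mathbf Z_J^\top Q_{A_k}\boldsymbol\varepsilon\|^2\le\vartheta n^2b^2(|J|+|R_k|)\quad\text{for all }J\subset A_k^c\text{ with }|J|\le2Ks. \tag{5.2}$$

The next lemma is a variant of the step bound of Zhang [19].

LEMMA 5.2. *Let $c_1=(16\kappa^2)^{-2}$. On $\mathcal E_0$, if $k$ is good and a set $B$ satisfies $\|\boldsymbol\beta_{R_k\setminus B}\|^2\le c_1F_k$, then*

$$|z_{a_{k+1}}^\top r_k|\ge cn\sqrt{F_k/|B|},\qquad \Omega_k\ge cnF_k/|B|. \tag{5.3}$$

*If $0,\dots,k$ are all good, then $k+1-i\le K|R_i|$ for every $i\le k$.*

*Proof.* Write $R=R_k$ and $x=\boldsymbol\beta_{R\cap B}$. Since $r_k=Q_{A_k}(\mathbf Z_R\boldsymbol\beta_R+\boldsymbol\varepsilon)$, condition (5.2) with $J=R$ gives

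$$x^\top\mathbf Z^\top r_k\ge nF_k\Big(\frac1{2\kappa}-2\kappa\sqrt{c_1}-\sqrt{2\vartheta}\Big)\ge\frac{nF_k}{4\kappa}.$$

As $\|x\|_1\le\sqrt{|B|F_k}$, we get $\max_j|z_j^\top r_k|\ge n\sqrt{F_k/|B|}/(4\kappa)$. The case $B=R$ and (5.1) show that the last term in (P2) is at most half of the preceding one. This proves the first bound in (5.3). The second follows because $\|z_j\|^2\le2\kappa n$.

Now let $0,\dots,k$ be good, and fix $i\le k$. With $J=A_{k+1}\setminus A_i$, the sum $\sum_{j=i}^k\Omega_j$ is the squared norm of the projection of $r_i$ onto the columns of $Q_{A_i}\mathbf Z_J$. By (5.2), it is at most

$$4\kappa nF_i+4\kappa\vartheta nb^2(|J|+|R_i|).$$

Each of its $|J|$ terms is at least $cnb^2$, by (5.3) with $B=R_j$. For small $\vartheta$ it follows that

$$\sum_{j=i}^k\Omega_j\le CnF_i. \tag{5.4}$$

Suppose that $i+K|R_i|\le k$ for some $i$. Let $i_0$ minimize $i+K|R_i|$ over $0\le i\le k$. Put $t=k-i_0$ and $F(u)=F_{i_0+u}$. Then

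$$t\ge K|R_{i_0}|,\qquad |R_{i_0}\setminus R_{i_0+u}|\le u/K\quad(0\le u\le t).$$

Let $u_*$ maximize $(u+1)F(u)$ over $0\le u\le t$. Since $F(u)$ is constant for $u<K$, we have $u_*+1\ge K$. Put $w=\lceil(u_*+1)/c_1\rceil$. Take $B=R_{i_0}\setminus R_{i_0+w}$ if $w\le t$, and $B=R_{i_0}$ otherwise. In both cases,

$$|B|\le w/K,\qquad \|\boldsymbol\beta_{R_{i_0}\setminus B}\|^2\le c_1F(u_*).$$

By (5.3), $\Omega_{i_0+u}\ge cnKF(u_*)/w$ for every $u\le u_*$. Summing over $\lfloor u_*/2\rfloor\le u\le u_*$ and using (5.4), we obtain

$$cc_1KF(u_*)/4\le CF(\lfloor u_*/2\rfloor)\le2CF(u_*).$$

This is impossible for large $K$. □

Next we show that, before $\mathcal T$ is covered, the path stays in a small deterministic family of models. The proof weights paths by code length, in the manner of Barron and Cover [3].

LEMMA 5.3. *There is a deterministic family $\mathcal A$ of sets of size at most $Ks$, with*

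$$\ln|\mathcal A|\le C_K\{s\ln(es)+\ln p\},$$

*such that the following holds on $\mathcal E_0$, outside an event of probability at most $2/p$. If $k\le Ks$ and $0,\dots,k-1$ are good, then $A_k\in\mathcal A$.*

*Proof.* For $j\notin A$, let $\lambda_j(A)=\mathrm{cov}(Z_j,Y\mid\boldsymbol Z_A)/\mathrm{var}(Y\mid\boldsymbol Z_A)$. Let $\varrho(j,A)$ be the rank of $|\lambda_j(A)|$ in decreasing order, with ties broken by index. With $F=\|\boldsymbol\beta_{\mathcal T\setminus A}\|^2$, condition (C2) gives $\|\lambda(A)\|\le\kappa^2\sqrt F/(1+F)$. Therefore

$$|\lambda_j(A)|\le\frac{\kappa^2}{1+F}\sqrt{\frac F{\varrho(j,A)}}. \tag{5.5}$$

Fix a nonrandom sequence of distinct indices $a_1,\dots,a_k$, and define $A_i$ and $r_i$ from it. Put $\varrho_i=\varrho(a_i,A_{i-1})$ and $\ell=\sum_i2\ln(2\varrho_i)$. The population regression of $z_{a_i}$ on $(y,\mathbf Z_{A_{i-1}})$ leaves a Gaussian vector independent of these regressors. Hence

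$$z_{a_i}^\top r_{i-1}=\lambda_{a_i}(A_{i-1})\|r_{i-1}\|^2+\nu_i\|r_{i-1}\|g_i, \tag{5.6}$$

where $0<\nu_i^2\le\kappa$. The variable $g_i$ is standard normal given $(y,\mathbf Z_{A_{i-1}})$ and is a function of $(y,\mathbf Z_{A_i})$. So $g_1,\dots,g_k$ are independent.

The sum of $e^{-\ell}$ over all sequences of length $k$ is at most $(\pi^2/24)^k$, and $\mathrm Ee^{g_i^2/4}=\sqrt2$. Since $\sum_{k\ge1}(\sqrt2\pi^2/24)^k<2$, Markov's inequality shows that, with probability at least $1-2/p$,

$$\sum_ig_i^2/4\le\ell+\ln p\quad\text{for all sequences of length at most }Ks. \tag{5.7}$$

Apply this to the actual path. On $\mathcal E_0$ we have $\|r_i\|^2\le Cn(1+F_i)$. Suppose that $\varrho_i>C_1s$, where $C_1=C_1(\kappa)$ is large. By (5.5), the first term on the right of (5.6) is at most half of the lower bound in (5.3) with $B=R_{i-1}$. Then (5.1) gives $g_i^2\ge16\ln(2p)$.

Let $\ell'$ be the contribution of such steps to $\ell$. We have shown that $\sum_ig_i^2/4\ge2\ell'$, so (5.7) gives $\ell'\le(\ell-\ell')+\ln p$. Consequently

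$$\ell\le H:=4Ks\ln(2C_1s)+\ln p.$$

At most $2e^H$ sequences, including the empty one, have $\ell\le H$. Let $\mathcal A$ consist of the underlying sets of those of length at most $Ks$. □

The main lemma splits the noise according to when the algorithm can first see it. Deleting unselected columns is a familiar device for OMP; see Fletcher and Rangan [7]. Here we delete the relevant columns that remain, at every dyadic scale. Put

$$s_*=\min\{s,\ b^{-2}\ln^3(e+sb^2)\}.$$

LEMMA 5.4. *The following holds on $\mathcal E_0$, outside an event of probability at most $C_K/p$. If $A_k\in\mathcal A$, $R_k\ne\emptyset$, and $k-i\le K|R_i|$ for all $i\le k$, then*

$$\|\mathbf Z_J^\top Q_{A_k}\boldsymbol\varepsilon\|^2\le C_Kn\{(|J|+|R_k|)\ln p+s_*\}$$

*for all $J\subset A_k^c$ with $|J|\le2Ks$.*

*Proof.* For a unit vector $u$ supported on $J\subset A^c$, with $j=|J|\ge1$, put

$$v(A,u)=u-\Sigma_{AA}^{-1}(\Sigma u)_A,\qquad \widehat v(A,u)=u-\widehat\Sigma_{AA}^{-1}(\widehat\Sigma u)_A.$$

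Then $\mathbf Z\widehat v=Q_A\mathbf Zu$ and $\widehat v-v=-\widehat\Sigma_{AA}^{-1}\{(\widehat\Sigma-\Sigma)v\}_A$. Apply (F1) to $A\cup J$, with a union bound over $A\in\mathcal A$ and $J$. On $\mathcal E_0$, outside an event of probability $C/p$,

$$\|\widehat v\|\le C,\qquad \|\widehat v-v\|^2\le C_K\{s\ln(es)+j\ln p\}/n. \tag{5.8}$$

*Step 1: increments of the noise.* For nonrandom $R\subset\mathcal T$, let $\boldsymbol\varepsilon(R)=\mathrm E(\boldsymbol\varepsilon\mid y,\mathbf Z_{R^c})$. Thus $\boldsymbol\varepsilon(\emptyset)=\boldsymbol\varepsilon$. For nonempty $R$, each coordinate of $\boldsymbol\varepsilon(R)$ has variance

$$\{1+\mathrm{var}(\boldsymbol Z_R^\top\boldsymbol\beta_R\mid\boldsymbol Z_{R^c})\}^{-1}\le\kappa/(|R|b^2). \tag{5.9}$$

For $0\le l\le\log_2s$, put $s_l=\lceil s2^{-l}\rceil$. Fix $l$ and sets $R'\subset R\subset\mathcal T$ with $|R|=s_l$. Define

$$\Delta=\boldsymbol\varepsilon(R')-\boldsymbol\varepsilon(R)\quad(l\ge1),\qquad \Delta=\boldsymbol\varepsilon(R')\quad(l=0).$$

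Increments that vanish may be ignored. Write $\Delta=dg$ with $d>0$ and $g\sim\mathcal N(0,I_n)$. Then $d^2$ is at most the coordinate variance of $\boldsymbol\varepsilon(R')$.

Let $h\in\mathbb R^p$ be the covariance between a row of $\mathbf Z$ and the matching coordinate of $g$, so that $\|h\|\le\sqrt\kappa$. The matrix $\mathbf Z'=\mathbf Z-gh^\top$ is independent of $g$. If $l\ge1$, then $\Delta$ is uncorrelated with $(y,\mathbf Z_{R^c})$. In that case $\mathbf Z'_{R^c}=\mathbf Z_{R^c}$, and $g$ is independent of $(y,\mathbf Z')$.

Run the algorithm without the columns in $R$, and let $A'$ be the first model containing $\mathcal T\setminus R$. Put $A'=\emptyset$ if there is none within $Ks$ steps. For $l=0$ we have $A'=\emptyset$. In all cases $g$ is independent of $(A',\mathbf Z')$, by (P1). Given $(A',\mathbf Z')$, the form

$$W(x)=g^\top Q_{A'}\mathbf Z'x/\sqrt n$$

is centered Gaussian and ignores the coordinates in $A'$. By (F1), outside an event of probability $Ce^{-cn}$ that depends only on $\mathbf Z'$, its standard deviation is at most $C\|x\|$ for every $x$ with at most $4Ks$ nonzero entries.

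*Step 2: uniform bounds.* Put $t_{lj}=s_l\ln(2es/s_l)+j\ln p$. Outside an event of probability $C_K/p$, the following hold for all $l,R,R'$ and all $1\le j\le2Ks$:

$$|W(v(A'\cup D,u))|\le C_K\sqrt{t_{lj}}, \tag{5.10}$$

$$|W(x)|\le C_K\|x\|\sqrt{s_l\ln p},\qquad \big|\|Q_{A'}g\|^2-(n-|A'|)\big|\le C\sqrt{nt_{lj}}. \tag{5.11}$$

Here $|D|\le Ks_l$, the unit vector $u$ is supported on $j$ indices outside $A'\cup D$, and $x$ has at most $Ks_l$ nonzero entries.

To prove (5.10), let $\Gamma$ be the Schur complement of $\Sigma_{A'A'}$ in $\Sigma$, and take $D$ disjoint from $A'$. Outside $A'$, the vector $v(A'\cup D,u)$ equals $u-\Gamma_{DD}^{-1}(\Gamma u)_D$. For fixed $u$, Lemma 5.1 and (F2) bound the supremum over $D$ by $C(\sqrt{Ks_l}+\sqrt t)$, with conditional probability at least $1-2e^{-t}$. This supremum is a seminorm in $u$. It therefore suffices to use $1/2$-nets on each support, with at most $(5p)^j$ points in total.

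The first bound in (5.11) follows from the same net argument, and the second is a chi-squared tail bound. For given $l,R,R',j$, we can make the conditional failure probability at most $Ce^{-2t_{lj}}$. There are at most $(2es/s_l)^{s_l}$ pairs $(R,R')$, so a union bound proves the claim.

*Step 3: telescoping along the path.* Put $\bar m=\max(|R_k|,b^{-2})$. Let $L$ be the largest $l\ge0$ with $s2^{-l}\ge\bar m$, or $L=0$ if there is none. For $l\le L$, let $k_l\le k$ be the first time at which exactly $s_l$ relevant predictors remain.

Use Step 1 with $R=R_{k_l}$, taking $R'=R_{k_{l+1}}$ for $l<L$ and $R'=\emptyset$ for $l=L$. Attach a subscript $l$ to the resulting objects. By (P1), $A'_l=A_{k_l}$. The increments telescope, and $\boldsymbol\varepsilon$ is uncorrelated with $\mathbf Z$, so

$$\sum_ld_lg_l=\boldsymbol\varepsilon,\qquad \sum_ld_lh_l=0.$$

Let $\widehat v=\widehat v(A_k,u)$ and $v=v(A_k,u)$. Since $\mathbf Z\widehat v$ lies in the range of every $Q_{A'_l}$,

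$$\boldsymbol\varepsilon^\top Q_{A_k}\mathbf Zu=\sum_{l=0}^Ld_l\Big[\sqrt n\,W_l(\widehat v)+\big\{\|Q_{A'_l}g_l\|^2-(n-k)\big\}h_l^\top\widehat v\Big]. \tag{5.12}$$

The set $D=A_k\setminus A'_l$ has $k-k_l\le Ks_l$ elements. Outside $A'_l$, the vector $\widehat v-v$ is supported on $D$. By (5.8), (5.11) and the first condition in (3.1),

$$|W_l(\widehat v-v)|^2\le C_K\,\frac{s_l\ln p}{n}\{s\ln(es)+j\ln p\}\le C_Kt_{lj}.$$

The expression in braces in (5.12) is at most $C\sqrt{nt_{lj}}+Ks_l\le C_K\sqrt{nt_{lj}}$ in absolute value. With (5.10), this gives

$$|\boldsymbol\varepsilon^\top Q_{A_k}\mathbf Zu|\le C_K\sqrt n\sum_{l=0}^Ld_l\sqrt{t_{lj}}. \tag{5.13}$$

For $l<L$, (5.9) gives both $d_l^2\le2\kappa/(s_lb^2)$ and $d_l^2\le\kappa2^{l+1-L}$. Also $d_L\le1$. Hence $\sum_ld_l\le C$. Since $2^L\le sb^2$ whenever $L\ge1$,

$$\sum_{l<L}d_l\sqrt{s_l\ln(2es/s_l)}\le CL^{3/2}/b\le C\sqrt{s_*}.$$

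Finally, $s_L\le3\bar m$, so

$$s_L\ln(2es/s_L)\le C\min\{s,\bar m(L+1)\}\le C(|R_k|\ln p+s_*).$$

Substitute these bounds in (5.13) and maximize over $u$. □

The last lemma is used for the lower bound. It shows that a predictor at the noise level is unlikely ever to beat a large pool of independent predictors.

LEMMA 5.5. *Fix a unit vector $u\in\mathbb R^d$ and a vector $z$ with $x=|u^\top z|/\|z-uu^\top z\|<\infty$. Run FR with response $u$ on $N\ge d$ independent $\mathcal N(0,I_d)$ columns. The probability that $z$ would score at least as highly as the selected column at one of the first $d-1$ steps is at most*

$$2d\,e^{2dx^2}\sqrt{d/N}+e^{-d/2}.$$

*Proof.* For $k\le d-2$, let $u_k$ be the normalized residual after $k$ steps. Let $P_k$ project onto the orthogonal complement of $u$ and the selected columns. The FR score of a vector $w$ is an increasing function of $\Phi_k(w)=|u_k^\top w|/\|P_kw\|$. Let $\phi_k$ be the value of $\Phi_k$ at the column selected next.

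For an extra independent standard normal column $w$, put $\pi_k=\Pr\{\Phi_k(w)\ge\phi_k\mid\text{the }N\text{ columns}\}$. If $\Phi_k(w)>\phi_k$, then FR on all $N+1$ columns selects $w$ within $k+1$ steps. Ties have probability zero, so exchangeability gives $\mathrm E\pi_k\le d/N$.

By rotation and scale invariance, we may replace $z$ by $w'+x\|w'\|u$, where $w'$ is standard normal in $u^\perp$. Outside an event of probability $e^{-d/2}$, we have $\|w'\|\le2\sqrt d$. With $h=2x\sqrt d$, it follows that

$$\Phi_k(z)\le(|g|+h)/\chi.$$

Given the columns, $g$ and $\chi$ are independent, $g$ is standard normal, and $\chi^2$ is chi-squared with $d-k-1$ degrees of freedom. A Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\Pr\{(|g|+h)/\chi\ge\phi_k\}\le2\Pr\{|g+h|/\chi\ge\phi_k\}\le2e^{h^2/2}\sqrt{\pi_k}.$$

Take expectations and sum over $k$. □

### 5.2. Proof of Theorem 3.1

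By taking $C_0$ large, we can make $(\ln p+s_*)/(nb^2)$ as small as we wish. This is clear if $nb^2\ge C_0s$. Otherwise $x=\sqrt n\,b^2\ge C_0(\ln n)^{3/2}$, and

$$s_*/(nb^2)\le x^{-2}\ln^3(e+\sqrt n\,x),$$

which is small for large $C_0$.

Work on $\mathcal E_0$ and outside the exceptional events of Lemmas 5.3 and 5.4. Suppose that $0,\dots,k-1$ are good. By Lemma 5.2, $k-i\le K|R_i|$ for all $i\le k$. In particular $k\le Ks$, and Lemma 5.3 gives $A_k\in\mathcal A$. If $R_k\ne\emptyset$, Lemma 5.4 now gives (5.2), so $k$ is good.

By induction, every $k$ with $R_k\ne\emptyset$ is good, and $\mathcal T$ is covered within $Ks$ steps.

At each good step, (5.1) and (5.3) give

$$\ln\frac{\|r_k\|^2}{\|r_{k+1}\|^2}\ge\frac{\Omega_k}{\|r_k\|^2}\ge\frac{cC_0\ln p}{n}.$$

For $p\ge n$ and large $C_0$, this exceeds the increase in the EBIC penalty. □

### 5.3. Proof of Theorem 3.2

We may assume that $n$ is large. Replacing $s$ by a smaller integer if necessary, assume that $s\le\sqrt n/\ln^3n$.

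If $s<\ln p$, take $\Sigma=I$ and $\beta_2=\dots=\beta_p=0$. Apply Lemma 5.5 conditionally on $(z_1,y)$, with $d=n$ and $N=p-1$. With probability tending to one,

$$nx^2=O(n\beta_1^2+\ln n)\le(\ln p)/16,$$

provided that $c$ is small and $C$ is large. The bound of the lemma then tends to zero.

Otherwise (4.1) holds, and we use the design of Section 4. Put

$$\delta=\sqrt{s/n},\qquad \Lambda_l=\eta_l\sqrt{m_l/\pi}=\eta\,2^{(L-l)/2}\sqrt{m_*/\pi}.$$

The choice of $L$ gives $\eta^2s/(100\pi M)\le\Lambda_1^2\le s$. It therefore suffices to treat $|\beta_1|\le\Lambda_1/\sqrt n\le\delta$.

Below, constants in $O(\cdot)$ are absolute. Limits are taken with $\eta$ and $C_*$ fixed, and are uniform in $\beta_1,s,p$. We note that

$$\delta=o(\theta/L),\qquad \sqrt n\,\theta\delta\le(\ln n)^{-3/2},\qquad s\theta^2\ln n=o(1). \tag{5.14}$$

In Steps 1–4, FR is run on the core alone. Define the population score

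$$q_j(A)=\frac{\mathrm{cov}(Z_j,Y\mid\boldsymbol Z_A)}{\mathrm{var}(Z_j\mid\boldsymbol Z_A)^{1/2}}.$$

By (F1), with probability tending to one, the sample second moment matrix of the core and $\varepsilon$ is within $O(\delta)$ of its expectation in operator norm. We work on this event. The matrices involved are well conditioned. Hence all normalized sample Schur complements, regression coefficient vectors, and scores $z_j^\top Q_Ay/(\sqrt n\|Q_Az_j\|)$ are within $O(\delta)$ of their population values, uniformly in $A$. Every residual has norm $\sqrt n\{1+o(1)\}$.

*Step 1: the order of selection.* Call a stage *complete* if its whole chain and exactly one decoy from each block have been selected. We show that FR completes the stages in order and does not select $Z_1$ in the meantime.

Let $v_j$ and $v_Y$ be the population regression coefficients of $Z_j^\circ$ and $Y^\circ$ on $\boldsymbol Z_A^\circ$. Put $\tilde\gamma_j=\gamma_j-v_j^\top\gamma_A$ and $\tilde\gamma_Y=\beta_1-v_Y^\top\gamma_A$. Conditioning further on $Z_1$ gives

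$$\mathrm{cov}(Z_j,Y\mid\boldsymbol Z_A)=\mathrm{cov}(Z_j^\circ,Y^\circ\mid\boldsymbol Z_A^\circ)+\tilde\gamma_j\tilde\gamma_Y\,\mathrm{var}(Z_1\mid\boldsymbol Z_A). \tag{5.15}$$

The analogous formula holds for variances. Here $\tilde\gamma_j=O(\eta)$, and the target has $|q_1(A)|\le|\tilde\gamma_Y|$.

Suppose first that stages $1,\dots,l-1$ are complete and nothing else has been selected. By the symmetry of (4.2), $\tilde\gamma_Y=\beta_1$. Each end of a chain $l'\ge l$ has score

$$\theta(1+\tau_{l'})\{1+\rho_{l'}^2\,\mathrm{var}(Z_1\mid\boldsymbol Z_A)\}^{-1/2}+O(\delta).$$

Interior chain variables have score $\theta$, and the decoys and $Z_1$ have scores $O(\delta)$. Now $\tau_{l'}\ge\eta/4$ decreases in steps of $\eta/(4L)$, and $\rho_{l'}\le\eta$ increases. By (5.14), FR selects an end of chain $l$. Put $\omega_l=1$ if it is the left end, and $\omega_l=-1$ otherwise.

Suppose next that a nonempty proper segment of chain $l$, starting at that end, has also been selected. Assume inductively that at most one decoy has been selected in each block, none in blocks disjoint from the segment, and one in every block that is more than half covered.

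We first compute scores for the uncoupled variables. Selected decoys of fully covered blocks can be ignored, because given the segment they are independent noise, correlated only with their twins. Those twins have score zero. Conditioning on the segment alone gives the following.

- The next chain variable has score in $[(1+\eta)\theta,(1+3\eta)\theta]$. Its covariance with $Y^\circ$ is raised by $\eta$ times the regression coefficient of its selected neighbour, which lies in $[\theta,2\theta]$. Its variance is $1-O(\eta^2)$.
- Every other unselected chain variable keeps its marginal score, which is at most $(1+\eta/2)\theta$.
- The decoys of a block with $m$ covered variables have score

$$\omega_l(1+6\eta)\theta\,\frac{\min(m,2M-m)}M+O(\eta^2\theta). \tag{5.16}$$

At most one block is partly covered. Suppose that one of its decoys has been selected. Given the segment, the two decoys have correlation $6\eta+O(\eta^4)$. So the twin has absolute score at most

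$$(1+6\eta)\theta\sqrt{\frac{1-6\eta}{1+6\eta}}+O(\eta^2\theta)\le\theta+O(\eta^2\theta).$$

All other scores change by $O(\eta^2\theta)$, because $\mathrm{var}(W_i)=O(\eta^4)$.

Only the starting end of the chain and this one decoy contribute to $v_Y^\top\gamma_A$, and their coefficients are $O(\theta)$. Hence $\tilde\gamma_Y=O(\eta\theta)$. By (5.15), the coupling changes the scores above by $O(\eta^2\theta)$, and $q_1(A)=O(\eta\theta)$.

For small $\eta$, FR must therefore select either the next chain variable or the first decoy of the partly covered block. By (5.16), it selects a decoy when $m=M$, if it has not already done so. This preserves the inductive hypothesis, and stage $l$ is eventually complete. Every selected variable has absolute sample score between $\theta/2$ and $2\theta$. When a decoy is selected, both decoys of its block have scores of sign $\omega_l$.

*Step 2: how ties are broken.* Let $r^{(l)}$ be the residual after stage $l$, with $r^{(0)}=y$. The evidence for the target is

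$$t_l=z_1^\top r^{(l)}/\sqrt n.$$

Fix $l$ and write $r=r^{(l-1)}$. In inner products, a variable stands for its vector of $n$ observations.

By (P1), $r$ coincides with the residual of FR run on the earlier stages alone for a fixed number of steps. That residual is a function of $y$ and the earlier columns. Let $\gamma_D$ be the vector of loadings of chain $l$. By the symmetry of (4.2), the variables

$$D_0-D_{N+1},\qquad \gamma_D^\top T^{-1}\boldsymbol D,\qquad m_l^{-1/2}\sum_iG_i \tag{5.17}$$

are independent of $Y$ and the earlier stages. So are the $H_i$. Gaussian tail bounds show that the following hold for all stages, with probability tending to one. Each variable in (5.17) has inner product $O(\sqrt{\ln n})$ with $r/\|r\|$. The numbers $g_i=H_i^\top r/\|r\|$ satisfy

$$\sum_i|g_i|=m_l\sqrt{2/\pi}+O(\sqrt{m_l\ln n}). \tag{5.18}$$

The two ends of the chain have equal conditional variances, so their denominators in (2.2) have ratio $1+O(\delta)$. Their numerators, before taking absolute values, are positive and $O(n\theta)$. The choice of $\omega_l$ thus implies

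$$\omega_l(D_0-D_{N+1}+2\rho_lz_1)^\top r\ge-O(n\theta\delta).$$

By (5.14),

$$\omega_lt_{l-1}\ge-O(\sqrt{\ln n}/\rho_l). \tag{5.19}$$

Let $\varsigma_i\in\{+1,-1\}$ label the decoy selected in block $i$, and let $r'$ be the residual just before its selection. The same comparison gives

$$\omega_l\varsigma_iH_i^\top r'/\sqrt n\ge-o(1).$$

By (P1), both $r$ and $r'$ occur on the path computed without the two decoys of block $i$. That path is independent of $H_i$. A union bound over blocks and pairs of steps gives, with probability tending to one,

$$|H_i^\top(r'-r)|=O(\sqrt{\ln n})\,\|r'-r\|.$$

Each of at most $2s$ steps lowers the residual sum of squares by $O(n\theta^2)$, so $\|r'-r\|^2=O(ns\theta^2)$. By (5.14), $\omega_l\varsigma_ig_i\ge-o(1)$. Hence, uniformly over all blocks,

$$\varsigma_ig_i=\omega_l|g_i|+o(1). \tag{5.20}$$

*Step 3: the effect of one stage.* Let $A$ be the model before stage $l$, and $B$ the set added during it. Let $\widehat w$ be the coefficient vector on $B$ in the sample regression of $z_1$ on $\mathbf Z_{A\cup B}$. Then

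$$t_l=t_{l-1}-\widehat w^\top\mathbf Z_B^\top r/\sqrt n.$$

We have $\|\mathbf Z_B^\top r\|=O(n\theta\sqrt{Mm_l})$. Replacing $\widehat w$ by its population value $w$ therefore changes the right side by $O(\sqrt n\,\theta\delta\sqrt{Mm_l})$. This is $o(\Lambda_l)$, by (5.14) and $l\le\ln n$.

Let $\Sigma^\circ$ be the covariance matrix of the uncoupled variables, and $\nu=\mathrm{var}(Z_1\mid\boldsymbol Z_{A\cup B})=1-O(\eta^2)$. The uncoupled stages are independent, so $w=\nu(\Sigma^\circ_{BB})^{-1}\gamma_B$. Thus

$$w^\top\boldsymbol Z_B=\nu\{\varphi+O(\eta^2)Z_1\},$$

where $\varphi$ is the linear combination of $\boldsymbol Z_B^\circ$ whose covariance with $\boldsymbol Z_B^\circ$ is $\gamma_B$. The blocks exclude the ends of the chain, so

$$\varphi=\gamma_D^\top T^{-1}\boldsymbol D+\frac{\eta_l}{\sqrt{m_l}}\sum_iE_i^{\varsigma_i}.$$

The bounds for (5.17), together with (5.18) and (5.20), now give

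$$|t_l-(t_{l-1}-\omega_l\Lambda_l)|\le O(\eta)(\Lambda_l+|t_{l-1}|)+O(\sqrt{\ln n}). \tag{5.21}$$

*Step 4: the evidence is cancelled.* For every $l$, we have $\rho_l\Lambda_l\ge\frac23\eta^2\sqrt{m_*/\pi}$. For large $C_*$, the right side of (5.19) is therefore at least $-\Lambda_l/10$, and the last term in (5.21) is at most $\Lambda_l/10$.

Since $z_1$ is independent of $Y^\circ$, with probability tending to one,

$$|t_0|\le|\beta_1|\,\|z_1\|^2/\sqrt n+O(\sqrt{\ln n})\le2\Lambda_1.$$

Suppose that $|t_{l-1}|\le2\Lambda_l$. Then (5.19) gives $|t_{l-1}-\omega_l\Lambda_l|\le1.1\Lambda_l$. For small $\eta$, (5.21) gives $|t_l|\le\sqrt2\Lambda_l$, which equals $2\Lambda_{l+1}$ when $l<L$. By induction,

$$|t_L|\le\sqrt2\Lambda_L=O(\sqrt{C_*\ln n}). \tag{5.22}$$

The unselected decoys are also at the noise level. Let $A$ now be the model after stage $L$. It contains all the chains, so

$$r^{(L)}=\boldsymbol\varepsilon+\beta_1z_1-\mathbf Z_A\widehat x,\qquad \|\widehat x\|=O(\delta).$$

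Up to a linear combination of selected predictors, the unselected decoy of block $i$ in stage $l$ equals

$$V_i+(1-6\eta)\eta_lm_l^{-1/2}Z_1,\qquad V_i=E_i^{-\varsigma_i}-6\eta E_i^{\varsigma_i}.$$

For each fixed choice of signs, $V_i$ is uncorrelated with $Z_1$ and $\boldsymbol Z_A$. Hence $V_i^\top(\beta_1z_1-\mathbf Z_A\widehat x)=O(n\delta^2)=O(s)$. A union bound over blocks and both signs gives $V_i^\top\boldsymbol\varepsilon=O(\sqrt{n\ln n})$, with probability tending to one. With (5.22), every unselected core column satisfies

$$|z_j^\top r^{(L)}|\le C_2\sqrt{n\ln n}, \tag{5.23}$$

where $C_2$ depends only on $\eta$ and $C_*$.

*Step 5: the full path.* The columns outside the core are independent of the core path. With probability tending to one, their scores along it are all $O(\sqrt{\ln p/n})=o(\theta)$. So FR on all $p$ predictors follows the core path to the end of stage $L$.

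Condition on $y$ and the core columns. Apply Lemma 5.5 in the range of $Q_A$, of dimension $d\in[n/2,n]$, to each unselected core column. The pool consists of the at least $p/2$ columns outside the core. By (5.23),

$$dx^2=O(C_2^2\ln n)\le(\ln p)/16,$$

provided that $C$ in (4.1) is large. The probability that any remaining core column is selected by step $n-1$ is at most

$$n\big\{2np^{1/8}\sqrt{2n/p}+e^{-n/4}\big\}=o(1).$$

In particular, predictor 1 is not selected. □

### 5.4. Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* The norm bound gives $|\mathcal T|\le4n^{2\xi_{\min}}$. Under (1.3), both conditions in (3.1) therefore hold for large $n$. Without the norm bound, the first of them follows from $\xi+\xi_0<1$.

If the left side of (1.3) exceeds one, apply Theorem 3.2 with $s=\lfloor n^{\xi_0}\rfloor$. For large $n$ we have $n^{-\xi_{\min}}\le b_0\le1$. The model with $\beta_1=\sigma b_0$ then belongs to the class. □

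*Proof of Theorem 3.4.* Condition on the observations of $(U,\boldsymbol X)$, and use an orthonormal basis of the $n'$ retained dimensions. The profiled data take the form

$$\widetilde z_j=z_j+e_j,\qquad \widetilde y=\widetilde{\mathbf Z}\boldsymbol\beta+\boldsymbol\varepsilon+e_0,$$

where $(\mathbf Z,\boldsymbol\varepsilon)$ satisfies (C1) with sample size $n'$, and $e_0,\dots,e_p$ are nonrandom.

Let $w_g$ be the range of $U$ in group $g$. Profiling removes coefficients that are constant within groups, so the Lipschitz condition gives

$$\max_{0\le j\le p}\|e_j\|^2\le C\sum_gw_g^2\sum_{i\in g}\|\boldsymbol X_i\|^2.$$

Here $C$ may depend on the bounds in (C3). The density of $U$ is bounded below, so the moments of uniform spacings give $\mathrm Ew_g^2\le C/n^2$. Hence $\max_j\|e_j\|^2=O_P(1/n)$.

For (i), we have $s/n\to0$, so we may assume that $\max_j\|e_j\|^2\le1/s$. We verify (P1) and (P2) for the path of PFR, with $y=\mathbf Z\boldsymbol\beta+\boldsymbol\varepsilon$ and $r_k=Q_{A_k}y$ defined from the unperturbed data. Property (P1) holds because the perturbations are nonrandom.

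Let $\widetilde Q_A$ be the projection computed from $\widetilde{\mathbf Z}_A$. On $\mathcal E_0$, for $|A|\le Ks$, the matrix $(e_j)_{j\in A}$ has norm at most $\sqrt K$. It follows that $\|\widetilde Q_A-Q_A\|\le C_K/\sqrt{n'}$. For large $n$ and $j\notin A$, we then have $\|\widetilde Q_A\widetilde z_j\|^2\in[n'/(3\kappa),3\kappa n']$. With $R=\mathcal T\setminus A$,

$$\widetilde Q_A\widetilde y=\widetilde Q_A(\widetilde{\mathbf Z}_R\boldsymbol\beta_R+\boldsymbol\varepsilon+e_0),$$

and therefore

$$|\widetilde z_j^\top\widetilde Q_A\widetilde y-z_j^\top Q_Ay|\le C_K\sqrt{n'(1+\|\boldsymbol\beta_R\|^2)}.$$

This proves (P2), and the proof of Theorem 3.1 applies.

For (ii), $e_j=0$ for all $j\ge1$. Given $\mathbf Z$, adding $e_0$ to the Gaussian response changes its law by at most $\|e_0\|=o_P(1)$ in total variation. The claim follows from Theorem 3.2. □

## References

[1] Amiraz, C., Krauthgamer, R. and Nadler, B. (2019), Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise. arXiv:1905.12347.

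[2] Bachoc, F., Blanchard, G. and Neuvial, P. (2018), On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics*, **12**, 3736–3757.

[3] Barron, A.R. and Cover, T.M. (1991), Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

[4] Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013), Valid post-selection inference. *The Annals of Statistics*, **41**, 802–837.

[5] Cheng, M.Y., Feng, S.Y., Li, G.R. and Lian, H. (2015), Greedy forward regression for variable screening. arXiv:1511.01124.

[6] Fan, J. and Lv, J. (2008), Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, **70**, 849–911.

[7] Fletcher, A.K. and Rangan, S. (2012), Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Transactions on Signal Processing*, **60**, 1010–1021.

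[8] Gao, M. and Aragam, B. (2025), Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[9] Ke, Z.T. and Wang, L. (2022), A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.

[10] Kozbur, D. (2020), Analysis of testing-based forward model selection. *Econometrica*, **88**, 2147–2173. See also arXiv:1702.01000.

[11] Li, Y., Li, G., Lian, H. and Tong, T. (2017), Profile forward regression screening for ultra-high dimensional semiparametric varying coefficient partially linear models. *Journal of Multivariate Analysis*, **155**, 133–150.

[12] Liang, H., Wang, H. and Tsai, C.L. (2012), Profiled forward regression for ultrahigh dimensional variable screening in semiparametric partially linear models. *Statistica Sinica*, **22**, 531–554.

[13] Su, W.J. (2018), When is the first spurious variable selected by sequential regression procedures? *Biometrika*, **105**, 517–527.

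[14] Vershynin, R. (2018), *High-Dimensional Probability*. Cambridge: Cambridge University Press.

[15] Wainwright, M.J. (2009), Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, **55**, 5728–5741.

[16] Wang, H. (2009), Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, **104**, 1512–1524.

[17] Zhang, T. (2009), On the consistency of feature selection using greedy least squares regression. *Journal of Machine Learning Research*, **10**, 555–568.

[18] Zhang, T. (2011), Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, **57**, 4689–4708.

[19] Zhang, T. (2011), Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, **57**, 6215–6221.
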